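\documentclass[11pt,letterpaper]{article}

\usepackage{paralist,amsmath,amssymb,fullpage}
\usepackage[ruled,vlined]{algorithm2e}

\title{Learning implicitly from rarely witnessed premises in PAC-Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\qed}{\hfill\rule{7pt}{7pt}}
\newenvironment{proof}{\noindent{\bf Proof:~~}}{\qed\medskip}

\newcommand{\calS}{\mathcal{S}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\maketitle

\begin{abstract}
Juba~\cite{juba12} showed that answering a query in PAC-Semantics, with the help
of premises learned implicitly from partial examples, reduces to the classical
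decision problem for any restriction-closed class of proofs. To certify
$(1-\epsilon)$-validity, his reduction needs the premises to be witnessed on a
$1-\epsilon$ fraction of the examples. He asked whether more is possible when
entries are hidden independently of the examples. We show that in this case a
{\em vanishing} fraction suffices. We allow an arbitrary masking process,
followed by an arbitrary sequence of masks that do not depend on the examples.
It is enough that the latter leave the premises visible in
$\tilde O(\sqrt m/\gamma)$ of the $m$ examples, where $\gamma$ is the additive
accuracy. The premises may be imperfectly valid, neither they nor the useful
examples are known, and the reduction runs in polynomial time. In particular,
premises that are visible with probability $\eta$ can be used given
$\tilde O(1/(\eta\gamma)^2)$ examples, for any distribution and any number of
variables. Under the planted clique conjecture, the exponent of $m$ in our
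theorem is optimal.
\end{abstract}

\section{Introduction}

In Valiant's PAC-Semantics~\cite{valiant00}, a formula is judged by the
probability that it holds under a distribution of examples. Conclusions may then
rest partly on stated rules and partly on rules that are only supported by data.
Juba~\cite{juba12} showed that rules of the second kind need never be found. One
substitutes each partial example into the query, searches for a proof of what
remains, and accepts if the search succeeds often enough. This certifies any
query that has a simple proof from premises that can be seen to hold, or are
{\em witnessed}, on nearly all of the examples.

A story about an orchard shows what this leaves out. Volunteers inspect one tree
each, and each brings a checklist drawn up at home. We know that a tree with
sound bark and green leaves will survive the winter. In fact nine trees in ten
have both features, but only one checklist in twenty asks about both. Survival
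is then provable for fewer than five percent of the records, and the algorithm
above rejects the claim that most trees will survive. The data nevertheless
support the claim, since the records with the right checklists are a fair sample
of the orchard. The difficulty is that we are not told which features matter.
There may be exponentially many candidate sets of features, and no two checklists
need be alike. Nor can we simply keep the records for which a proof is found:
those trees survive however sickly the rest of the orchard may be.

We show that this difficulty can be overcome in polynomial time for every
restriction-closed class of proofs with an efficient decision algorithm. In our
model, an example first passes through an arbitrary masking process, exactly as
in~\cite{juba12}. It is then cut down to a {\em view}, a set of variables such as
a checklist, which does not depend on the example. Suppose that the premises
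satisfy the hypothesis of~\cite{juba12} before the views are applied. Our main
theorem (Theorem~\ref{main-thm}) certifies the query with the same thresholds
$1-\epsilon\pm\gamma$, provided that just $\tilde O(\sqrt m/\gamma)$ of the $m$
views contain the variables of the premises. When every view is complete, we
recover the main theorem of~\cite{juba12}, up to logarithmic factors in the
sample size and a polynomial factor in the running time. When the first mask is
trivial, we obtain a positive answer to the question in
\cite[Section~6.2]{juba12} of whether masks that are independent of the examples
can be exploited, and we do so without knowing the law of those masks.

The idea is to apply the view of each example to every other example, and to
record in a matrix whether a proof is then found. The expectation of this matrix
is symmetric, and each of its entries is a lower bound on the validity of the
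query. The noise in a row may be arbitrarily correlated, since the whole row
comes from one example. We prove that symmetry alone allows us to estimate the
expectation nearly as well as if all of the entries were independent. A
semidefinite program then certifies that some entry of the expectation is large.
The learning is thus implicit in a second sense: the algorithm identifies neither
the premises nor the examples in which they are visible.

\paragraph{Relationship to other work}
Implicit learning descends from the Learning to Reason framework of Khardon and
Roth~\cite{kr97}, and uses Michael's model of masking~\cite{michael10}. Its
extensions to first-order logic~\cite{bj19} and linear arithmetic~\cite{rmbj21}
retain the requirement that the premises be witnessed with high probability.

Two lines of work relax that requirement, and they are the closest to ours.
First, Juba~\cite{juba13} decides resolution in quasipolynomial time when each
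entry is hidden by an independent coin and the distribution has a ``correlation
gap.'' There, clauses may go unwitnessed if their error is quasipolynomially
small, but premises with a general error $\epsilon$ must still be witnessed with
probability $1-\epsilon+\gamma$. Second, query-driven
learning~\cite{juba19,gj26} treats particular proof search algorithms under
Michael's {\em bounded concealment} condition, which says that a false formula is
seen to be false with probability at least $\eta$. This condition determines the
error of a formula only up to a factor of $1/\eta$, and the basic guarantee in
these works is for perfectly valid premises. Each line offers something that we
do not: a faster algorithm for general resolution in the first, and explicit
proofs in the second. To our knowledge, however, no earlier efficient algorithm
uses rarely witnessed premises of arbitrary error with only an additive loss, for
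arbitrary distributions and arbitrary restriction-closed classes of proofs.

In statistics, entries hidden independently of the example are said to be
{\em missing completely at random}~\cite{rubin76}. Lossy population
recovery~\cite{ms13,psw17} estimates the probability of a given conjunction when
the entries are moreover hidden independently of one another. It relies on that
product structure, which our views need not have.

Several of our tools are borrowed. The semidefinite program optimizes over the
cone used in Schrijver's strengthening of the Lov\'asz theta
function~\cite{schrijver79}. Analyzing such a program by a spectral bound
together with an entrywise inequality follows Feige and Krauthgamer's treatment
of planted cliques~\cite{fk00}. Our estimator uses the regularized projections
familiar from ridge leverage scores~\cite{am15}, and is analyzed with Tropp's
matrix Bernstein inequality~\cite{tropp12}. The lower bound is in the tradition
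of Berthet and Rigollet~\cite{br13}, and uses the cloning of graphs from Brennan,
Bresler and Huleihel~\cite{bbh18}.

\section{Definitions and preliminaries}

Apart from views, the logical notions below are those of~\cite{juba12}.

\paragraph{PAC-Semantics.}
Formulas are built from the constants $0,1$ and the variables $x_1,\ldots,x_n$ by
negation and threshold connectives $[\sum_ic_i\phi_i\geq b]$, which include AND
and OR. We identify a set of formulas with its conjunction.

\begin{definition}[$(1-\epsilon)$-valid]
A formula $\phi$ is {\em $(1-\epsilon)$-valid} under a distribution $D$ on
$\{0,1\}^n$ if $\Pr_{x\sim D}[\phi(x)=1]\geq 1-\epsilon$.
\end{definition}

\paragraph{Partial observability.}
A {\em partial assignment} is a string $\rho\in\{0,1,*\}^n$. It is
{\em consistent} with $x$ if it agrees with $x$ wherever it is not $*$. A
{\em masking process} $M$ is a random function sending each $x$ to a partial
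assignment consistent with $x$, and $M(D)$ is the distribution of its output on
$x\sim D$. The entries that $M$ hides may depend on $x$.

We evaluate a formula under $\rho$ from the bottom up. A variable receives a
value if $\rho$ sets it, and a negation receives one if its argument does. A
threshold receives a value if its inequality comes out the same way however $0$
and $1$ are substituted for the arguments that have none. The {\em restriction}
$\phi|_\rho$ is obtained by replacing these subformulas by their values and
absorbing the constants into the thresholds. Thus $\phi|_\rho(x)=\phi(x)$
whenever $\rho$ is consistent with $x$. A set of formulas $\Psi$ is
{\em witnessed true} in $\rho$ if $\psi|_\rho=1$ for every $\psi\in\Psi$.

\begin{definition}[Views]\label{view-def}
A {\em view} is a set $R\subseteq[n]$. We write $\rho[R]$ for the result of
replacing the entries of $\rho$ outside $R$ by $*$. For fixed views
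$R_1,\ldots,R_m$, a {\em sample from $M(D)$ through these views} is the list of
pairs $(R_i,\rho^{(i)}[R_i])$, where $\rho^{(1)},\ldots,\rho^{(m)}$ are drawn
independently from $M(D)$.
\end{definition}

In a survey, $R_i$ is the list of questions put to the $i$th respondent, and $M$
describes refusals to answer. Random views that are independent of the
$\rho^{(i)}$ are covered by conditioning on the views. The model
of~\cite{juba12} is the case $R_1=\cdots=R_m=[n]$.

\paragraph{Proof systems.}
Let $\calS$ be a set of proofs in a sound proof system.

\begin{definition}[Restriction-closed proofs and their decision problem]
The set $\calS$ is {\em restriction-closed} if, whenever it contains a proof of
$\varphi$ from hypotheses $H$, it contains a proof of $\varphi|_\rho$ from
$H|_\rho$ for every $\rho$. An algorithm $A$ solves the {\em limited decision
problem} for $\calS$ if it accepts $(\varphi,H)$ whenever $\calS$ contains a
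proof of $\varphi$ from $H$, and rejects whenever $H\not\models\varphi$.
\end{definition}

We take $A$ to be deterministic. We include the formula $1$ in $H$, which plays
the role of the axiom $1$ in~\cite{juba12}. For a fixed query $\varphi$ and
hypotheses $H$, put $a(\sigma)=1$ if $A$ accepts $(\varphi|_\sigma,H|_\sigma)$,
and $a(\sigma)=0$ otherwise. Let $T$ bound the time needed to compute
$a(\sigma)$ for any partial assignment $\sigma$. All that we need from logic is
the following observation, which also underlies the main theorem
of~\cite{juba12}.

\begin{proposition}[One example at a time]\label{one-example}
Let $\calS$ be restriction-closed.
\begin{compactenum}
\item If $a(\sigma)=1$, then every $x$ consistent with $\sigma$ satisfies
$[H\Rightarrow\varphi]$.
\item If $\calS$ contains a proof of $\varphi$ from $H\cup\Psi$, and $\Psi$ is
witnessed true in $\sigma$, then $a(\sigma)=1$.
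\end{compactenum}
\end{proposition}
\begin{proof}
If $a(\sigma)=1$ then $H|_\sigma\models\varphi|_\sigma$, and restriction by
$\sigma$ preserves the values of formulas at $x$. For the second part, $\calS$
contains a proof of $\varphi|_\sigma$ from $(H\cup\Psi)|_\sigma$, and this set
equals $H|_\sigma$.
\end{proof}

\paragraph{Matrices.}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the
semidefinite order, $\Id$ for the identity and $J$ for the all-ones matrix. We
put $\langle W,K\rangle=\sum_{i,j}W_{ij}K_{ij}$. For a set of indices $I$, $K_I$
is the submatrix of $K$ with rows and columns in $I$.

\section{Inferences from rarely witnessed premises}\label{main-sec}

From the $i$th example we can compute $\rho^{(i)}[R_i\cap R_j]$ for every $j$,
by hiding further entries. We can therefore compute the matrix $X$ below, whose
expectation we call $K$:
\begin{equation}\label{X-def}
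X_{ij}=a\bigl(\rho^{(i)}[R_i\cap R_j]\bigr),\qquad
K_{ij}=\Pr_{\rho\sim M(D)}\bigl[a(\rho[R_i\cap R_j])=1\bigr].
\end{equation}
If the query has low validity, then every entry of $K$ is small. If there are
useful premises, then $K$ is large on the block indexed by the views that expose
them. So we would like to test $K$ for such a block.

Testing $X$ in place of $K$ would be unsound. For instance, if the examples are
complete and the query holds with probability $1/2$, then $K=J/2$, but about half
of the rows of $X$ consist entirely of ones. Here $\|X-K\|$ is of order $m$, and
averaging $X$ with $X^\top$ does not help. It does help to choose between $X$ and
$X^\top$ according to the direction. Since $K$ is symmetric, both $u^\top Xv$ and
$v^\top Xu$ have expectation $u^\top Kv$. The noise in the first reflects how much
the rows vary along $v$, and the noise in the second reflects how much they vary
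along $u$. The rows are bounded, so they can vary greatly along only a few
directions, and we can learn these directions from half of the rows. The
following estimator makes the choice at each of logarithmically many scales.

\begin{definition}[The estimator]\label{est-def}
Let $X$ be an $m\times m$ matrix with $m\geq2$, let $I\subseteq[m]$, and put
$L=\lceil\log_2m\rceil$. Let $\Gamma$ be the matrix indexed by $I$ with entries
$\Gamma_{jj'}=\sum_{i\notin I}X_{ij}X_{ij'}$. Put
\[
C_0=\Id,\qquad C_r=\Gamma(\Gamma+2^rm\,\Id)^{-1}\quad(0<r<L),\qquad C_L=0.
\]
With $U_r=(C_{r-1}+C_r)/2$ and $B_r=C_{r-1}-C_r$, define
\[
\widehat K=\sum_{r=1}^L\bigl(U_rX_IB_r+B_rX_I^\top U_r\bigr).
\]
\end{definition}

From now on we write
\[
\ell=\ln(4m^2/\delta)\qquad\text{and}\qquad\Delta=32\,\ell\sqrt m.
\]

\begin{theorem}[Symmetry compensates for dependence within rows]
\label{est-thm}
Let $X$ be a random $m\times m$ matrix, $m\geq2$, with independent rows, entries
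in $[0,1]$, and a symmetric expectation $K$. Let $I$ be a uniformly random subset
of $[m]$, independent of $X$, and let $\delta\in(0,1)$. Then
$\|\widehat K-K_I\|\leq\Delta$ with probability at least $1-\delta/2$.
\end{theorem}

We prove this in Appendix~\ref{est-appendix}. Our reduction,
Algorithm~\ref{main-alg}, tests the estimate against a threshold $\theta$ by means
of the semidefinite program
\begin{equation}\label{sdp}
\mathrm{val}(\theta)=\max\bigl\{\langle W,\widehat K-\theta J\rangle\ :\
W\succeq0,\ \ \tr W\leq1,\ \ W_{ij}\geq0\text{ for all }i,j\in I\bigr\},
\end{equation}
whose value we take to be $0$ if $I$ is empty. The solution does not have to be
rounded to a set of views. Every entry of $K$ is a lower bound on the validity of
the query, so any nonnegative weighting of the entries is an acceptable
certificate.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
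\SetKwInOut{Parameter}{parameter}
\Parameter{A limited decision algorithm $A$ for $\calS$.}
\Input{Query $\varphi$, hypotheses $H$, $\epsilon,\gamma,\delta\in(0,1)$, and a
sample $(R_1,\sigma^{(1)}),\ldots,(R_m,\sigma^{(m)})$.}
\Output{{\em Accept} or {\em Reject}, as specified in Theorem~\ref{main-thm}.}
\Begin{
\ForEach{$(i,j)\in[m]\times[m]$}{
  $X_{ij}\leftarrow a(\sigma^{(i)}[R_j])$\;
}
Choose $I\subseteq[m]$ uniformly at random.\;
Compute $\widehat K$ from $X$ and $I$ as in Definition~\ref{est-def}.\;
Compute a number $v$ within $\Delta/2$ of $\mathrm{val}(1-\epsilon-\gamma)$.\;
\If{$v>2\Delta$}{\Return{{\em Accept}}}
\Return{{\em Reject}}
}
\caption{DecideFromViews}\label{main-alg}
\end{algorithm}

\begin{theorem}[Rarely witnessed premises suffice]\label{main-thm}
Let $\calS$ be a restriction-closed set of proofs, with limited decision
algorithm $A$ and time bound $T$ as above. Let $D$ be any distribution, $M$ any
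masking process, and $R_1,\ldots,R_m$ any views, $m\geq2$. Let
$\epsilon,\gamma,\delta\in(0,1)$ with $\epsilon+\gamma\leq1$. On a sample from
$M(D)$ through these views, Algorithm~\ref{main-alg} runs in time $O(m^2T)$ plus
a polynomial in $m$ and the lengths of the numerical parameters. With probability
at least $1-\delta$, it
\begin{compactitem}
\item rejects, if $[H\Rightarrow\varphi]$ is not $(1-\epsilon-\gamma)$-valid
under $D$; and
\item accepts, if $\calS$ contains a proof of $\varphi$ from $H\cup\Psi$ for some
set of formulas $\Psi$, and there is a set $G\subseteq[m]$ with
$|G|\geq\frac{512}{\gamma}\sqrt m\,\ln\frac{4m^2}{\delta}$ such that
\begin{equation}\label{pair-cond}
\frac1{|G|^2}\sum_{i,j\in G}\ \Pr_{\rho\sim M(D)}
\bigl[\Psi\text{ is witnessed true in }\rho[R_i\cap R_j]\bigr]
\geq1-\epsilon+\gamma.
\end{equation}
\end{compactitem}
In particular, (\ref{pair-cond}) holds if $\Psi$ is witnessed true with
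probability at least $1-\epsilon+\gamma$ over $M(D)$ and every view $R_i$ with
$i\in G$ contains the variables of $\Psi$.
\end{theorem}
\begin{proof}
We begin with the running time. Computing $X$ takes $m^2$ evaluations of $a$.
The matrix $\widehat K$ is rational, and is obtained by $O(\log m)$ inversions and
products of matrices with short entries. The feasible set of~(\ref{sdp}) is
convex and has a polynomial time separation algorithm. Within the space of
symmetric matrices, it lies in the unit Frobenius ball and contains the ball of
radius $1/(4|I|)$ about $(\Id+J)/(4|I|)$. The ellipsoid method therefore finds
$v$ in polynomial time~\cite{gls88}.

The algorithm's matrix $X$ is the one in~(\ref{X-def}). Its $i$th row is a
function of $\rho^{(i)}$, so its rows are independent. Its expectation is
symmetric because $R_i\cap R_j=R_j\cap R_i$. By Theorem~\ref{est-thm}, except with
probability $\delta/2$, every feasible $W$ satisfies
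\begin{equation}\label{transfer}
|\langle W,\widehat K-K_I\rangle|\leq\|\widehat K-K_I\|\tr W\leq\Delta.
\end{equation}
Put $\theta=1-\epsilon-\gamma\in[0,1]$.

Suppose first that $[H\Rightarrow\varphi]$ is not $\theta$-valid. If $\rho$ is
obtained by masking $x$, then $\rho[R_i\cap R_j]$ is consistent with $x$. The
first part of Proposition~\ref{one-example} thus gives $K_{ij}<\theta$ for all
$i,j$. A feasible $W$ has nonnegative entries, so
$\langle W,K_I-\theta J\rangle\leq0$. When~(\ref{transfer}) holds we get
$\mathrm{val}(\theta)\leq\Delta$, and the algorithm rejects.

Now suppose that $\Psi$ and $G$ are as in the second case, and put $k=|G|$. The
hypothesis on $k$ says that $\gamma k\geq16\Delta$. Since $m\geq k$, it also gives
$\gamma^2k\geq(512\ell)^2$. By~(\ref{pair-cond}) and the second part of
Proposition~\ref{one-example}, $\sum_{i,j\in G}(K_{ij}-\theta)\geq2\gamma k^2$.
Consider the random variable
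\[
h=\sum_{i,j\in G\cap I}(K_{ij}-\theta).
\]
Each term lies in $[-1,1]$. An off-diagonal term is present with probability
$1/4$ and a diagonal term with probability $1/2$, so
\[
\E h=\frac14\sum_{i,j\in G}(K_{ij}-\theta)+\frac14\sum_{i\in G}(K_{ii}-\theta)
\geq\frac{\gamma k^2}2-\frac k4\geq\frac{3\gamma k^2}8,
\]
where we used $\gamma k\geq2$. Moreover, $h$ is a function of $k$ independent
coins, each of which changes it by at most $2k$. The bounded differences
inequality~\cite{mcdiarmid89} gives
\[
\Pr\Bigl[h<\frac{\gamma k^2}4\Bigr]
\leq\exp\Bigl(-\frac{2(\gamma k^2/8)^2}{k(2k)^2}\Bigr)
=e^{-\gamma^2k/128}\leq e^{-\ell}\leq\frac\delta2.
\]
Let $g$ be the indicator vector of $G\cap I$. The matrix $W=gg^\top/k$ is
feasible, and when $h\geq\gamma k^2/4$ it satisfies
\[
\langle W,K_I-\theta J\rangle=h/k\geq\gamma k/4\geq4\Delta.
\]
Together with~(\ref{transfer}), this shows that $\mathrm{val}(\theta)\geq3\Delta$
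with probability at least $1-\delta$, and then the algorithm accepts.

The final assertion holds because witnessing consults only the variables that
occur in $\Psi$.
\end{proof}

If all views are complete and $G=[m]$, then~(\ref{pair-cond}) is exactly the
hypothesis of the main theorem of~\cite{juba12}, and $m=\tilde O(1/\gamma^2)$
examples suffice. In general, the algorithm of~\cite{juba12} accepts only if
proofs are found for a $1-\epsilon$ fraction of the examples, whereas ours can
accept when they are found for an $\tilde O(1/(\gamma\sqrt m))$ fraction.
Condition~(\ref{pair-cond}) also allows different pairs of views to witness the
premises through different variables.

\paragraph{The necessity of the conditions on the views.}
In Appendix~\ref{necessity-appendix} we examine three ways in which one might try
to weaken the hypotheses. The views cannot be allowed to depend on the examples,
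and $R_i\cap R_j$ cannot be replaced by $R_i$ in~(\ref{pair-cond}), regardless of
the running time. Under the planted clique conjecture, no polynomial time
algorithm can make do with $|G|\geq m^{1/2-c}$ for a constant $c>0$.

\section{Consequences for particular masks and proof systems}\label{cor-sec}

Theorem~\ref{main-thm} uses $A$ as a black box. It therefore applies to each of
the classes that are shown in~\cite[Section~4]{juba12} to be restriction-closed
and efficiently decidable: treelike resolution of bounded space, RES$(k)$ of
bounded width, polynomial calculus (with or without resolution) of bounded
degree, and sparse cutting planes with bounded coefficients. We now work out what
it gives for random views. In each corollary, $\calS$ may be any of these classes,
or any other restriction-closed class.

\subsection{Views drawn from an unknown distribution}

\begin{corollary}[Implicit learning through random views]\label{random-cor}
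Let the views be drawn independently from an unknown distribution, independently
of the examples, and let $\eta\in(0,1]$. Suppose that either
\begin{compactenum}
\item $\calS$ contains a proof of $\varphi$ from $H\cup\Psi$, where $\Psi$ is
witnessed true with probability at least $1-\epsilon+\gamma$ over $M(D)$, and a
random view contains the variables of $\Psi$ with probability at least $\eta$; or
\item $[H\Rightarrow\varphi]$ is not $(1-\epsilon-\gamma)$-valid under $D$.
\end{compactenum}
Then these cases can be distinguished with probability $1-\delta$ from
\[
m=O\Bigl(\frac1{\eta^2\gamma^2}\log^2\frac2{\eta\gamma\delta}\Bigr)
\]
examples, in time $O(m^2T)$ plus a polynomial in $m$ and the lengths of the
numerical parameters.
\end{corollary}
\begin{proof}
Take $m=\lceil C(\eta\gamma)^{-2}\ln^2(2/(\eta\gamma\delta))\rceil$ and run
Algorithm~\ref{main-alg} with confidence parameter $\delta/2$. In the first case,
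let $G$ index the views that contain the variables of $\Psi$. By the Chernoff
bound, $|G|\geq\eta m/2$ except with probability $e^{-\eta m/8}$. We have
$\ln(8m^2/\delta)=O(\ln C+\ln(2/(\eta\gamma\delta)))$. So for a large enough
absolute constant $C$,
\[
e^{-\eta m/8}\leq\frac\delta2\qquad\text{and}\qquad
\frac{\eta m}2\geq\frac{512}\gamma\sqrt m\,\ln\frac{8m^2}\delta.
\]
In either case, condition on the views and apply Theorem~\ref{main-thm}.
\end{proof}

The sample size does not depend on $n$, on the query, or on the number or size of
the premises. For constant $\eta$ it is within logarithmic factors of the cost of
estimating the bias of one coin.

\subsection{Masks that are independent of the example}

Suppose that the set of revealed entries is independent of the example, as
proposed in~\cite[Section~6.2]{juba12}. The view can then be read off from the
partial assignment, so the input is exactly the one in that paper. In this case
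we can ask for validity in place of witnessing.

\begin{corollary}[Implicit learning of valid premises]\label{mcar-cor}
Let the entries of examples from an arbitrary $D$ be revealed on a random set
that is independent of the example, with an arbitrary unknown distribution.
Suppose that either
\begin{compactenum}
\item $\calS$ contains a proof of $\varphi$ from $H\cup\Psi$, where $\Psi$ is
$(1-\epsilon+\gamma)$-valid under $D$ and its variables are simultaneously
revealed with probability at least $\eta$; or
\item $[H\Rightarrow\varphi]$ is not $(1-\epsilon-\gamma)$-valid under $D$.
\end{compactenum}
Then these cases can be distinguished within the bounds of
Corollary~\ref{random-cor}.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{random-cor} with the masking process that hides nothing. A
formula is witnessed true in a complete assignment exactly when it is true there.
\end{proof}

The query and $H$ may mention any number of other variables, including variables
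that are never revealed. As a concrete case, suppose that each observable
variable is revealed independently with a constant probability $\mu$, and that
the premises involve an unknown set of $c\log_2n$ observable variables. Then we
may take $\eta=n^{-c\log_2(1/\mu)}$, and the reduction runs in polynomial time for
every $D$. Trying each candidate set of variables in turn would take time
$n^{\Theta(\log n)}$.

\section{Directions for future work}

\subsection{The dependence on the probability of a useful view}

For $\epsilon=1/2$, even a single variable that is revealed with probability
$\eta$ requires $\Omega(1/(\eta\gamma^2))$ examples. This is a factor of about
$1/\eta$ below Corollary~\ref{random-cor}. Our planted clique reduction shows
that Theorem~\ref{main-thm} is tight, but it uses the general
condition~(\ref{pair-cond}). We do not know whether the factor can be saved when
the useful views all contain the variables of the premises.

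\subsection{Premises that are never visible together}

Our premises must be visible simultaneously, if only rarely. It would be useful
to combine an imperfect premise that is visible to one source of data with
another that is visible only to a second source, losing just the sum of their
errors. Intersecting views cannot achieve this, since it only discards entries.
It would be interesting to know which proof systems permit such a combination in
polynomial time.

\appendix
\section*{Appendix}

\section{The necessity of the conditions on the views}\label{necessity-appendix}

Throughout this appendix, $H=\{1\}$, the query $\varphi$ is the disjunction of
all variables, and $\Psi=\{\varphi\}$. We may thus take $\calS$ to consist of the
proofs that merely assert a hypothesis. This class is restriction-closed and has
a trivial decision algorithm. We fix $\epsilon=\gamma=1/50$ and $\delta=1/3$, so
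that $1-\epsilon+\gamma=1$ and $1-\epsilon-\gamma=0.96$.

\begin{proposition}[Independence and intersections are needed]
For large $m$, no algorithm has the guarantee of Theorem~\ref{main-thm}, even
when $|G|\geq m/3$ is promised, if either
\begin{inparaenum}[(i)]
\item it must reject queries of low validity also when the views depend on the
examples, or
\item $R_i\cap R_j$ is replaced by $R_i$ in~(\ref{pair-cond}).
\end{inparaenum}
\end{proposition}
\begin{proof}
Let $M$ hide nothing. For (i), take $n=1$. In one source, $x_1$ is a fair coin,
and the view is $\{1\}$ if $x_1=1$ and empty otherwise. In another, $x_1=1$
always, and the view is $\{1\}$ or empty according to a fair coin. The two
samples have the same distribution. The first must be accepted with probability
at most $1/3$, and the second with probability at least $2/3-o(1)$.

For (ii), take $n=m$ and $R_i=\{i\}$. In one source, all variables equal a single
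fair coin, so $\varphi$ holds with probability $1/2$. For the other, choose
$G\subseteq[m]$ uniformly, and let $D$ be the point mass on its indicator vector.
Then $\varphi$ is always witnessed true through $R_i$ for $i\in G$, and
$|G|\geq m/3$ with probability $1-o(1)$. Both experiments produce $m$ independent
fair bits, and we reach the same contradiction.
\end{proof}

The {\em planted clique conjecture} concerns the random graph $G(N,1/2)$, and the
same graph with a clique added on $\lceil N^{1/2-c}\rceil$ uniformly chosen
vertices (cf.~\cite{br13,bbh18}). It asserts that for each constant $c\in(0,1/2)$,
no randomized polynomial time algorithm has acceptance probabilities on these two
distributions that differ by at least $1/4$ for all large $N$.

\begin{theorem}[Optimality of the square root]\label{pc-thm}
Let $c\in(0,1/2)$. If an algorithm running in time $\poly(n,m)$ has the guarantee
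of Theorem~\ref{main-thm} with the bound on $|G|$ replaced by
$|G|\geq m^{1/2-c}$, then the planted clique conjecture is false.
\end{theorem}
\begin{proof}
Take one variable $z_{ij}=z_{ji}$ for each pair of distinct $i,j\in[m]$. Let
$R_i$ consist of the variables $z_{ij}$ with $j\neq i$, and let $M$ hide nothing.
A sample is then an array whose $i$th row lists the values of these variables in
the $i$th example. Put $q=3/4$. A {\em random type} takes the values $0$, $q$ and
$5/6$ with probabilities $1/20$, $1/2$ and $9/20$, respectively. Its mean is $q$.

Define $D_0$ by drawing one random type $t$, and setting each variable to $1$
independently with probability $t$. Under $D_0$ the query holds with probability
at most $0.95$, so the algorithm accepts with probability at most $1/3$.

For $G\subseteq[m]$ with $|G|\geq2$, define $D_G$ as follows. Put $t_i=q$ for
$i\in G$, and draw independent random types $t_i$ for $i\notin G$. Set $z_{ij}=1$
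if $i,j\in G$. Set every other $z_{ij}$ to $1$ independently with probability
$t_it_j/q$, which is at most $25/27$. For all $i,j\in G$, including $i=j$, the set
$R_i\cap R_j$ contains a variable that is always true. So~(\ref{pair-cond}) holds,
and if $|G|\geq m^{1/2-c}$, the algorithm accepts with probability at least $2/3$.

The samples have a simple description. Under $D_0$, each row $i$ has its own
independent random type $\tau_i$, and its entries are independent coins of bias
$\tau_i$. Under $D_G$, let $\tau_i$ be the value of $t_i$ in the $i$th example.
The other types in that example are independent with mean $q$, and each affects
only one entry of row $i$. Averaging over them gives the same description as for
$D_0$, with two changes: $\tau_i=q$ for $i\in G$, and the entries $(i,j)$ with
$i,j\in G$ equal $1$.

We now simulate these samples from a graph on $N$ vertices. First we turn the
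graph into a directed graph. An edge $\{u,w\}$ is replaced by both arcs. A
non-edge is independently replaced by both arcs, by $(u,w)$ alone, by $(w,u)$
alone, or by neither, with probabilities $1/8$, $3/8$, $3/8$ and $1/8$. For a pair
that is an edge with probability $1/2$, these four outcomes then have
probabilities $9/16$, $3/16$, $3/16$ and $1/16$. Its two arcs are therefore
independent coins of bias $q$.

Next put $m=4N$, draw independent random types $\tau_1,\ldots,\tau_m$, and let
$S=\{i:\tau_i=q\}$. If $|S|<N$, which has probability $o(1)$, we reject.
Otherwise we map the vertices into $S$ by a uniformly random injection. If $i$
and $j$ are both in the image, entry $(i,j)$ of the array is the indicator of the
corresponding arc. Every other entry $(i,j)$ is a fresh coin of bias $\tau_i$. We
run the algorithm on this array.

If the graph is $G(N,1/2)$, the array is within $o(1)$ in total variation of a
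sample from $D_0$. Suppose instead that the graph has a planted clique of size
$k=\lceil N^{1/2-c/2}\rceil$, and let $G$ be its image. For large $N$ we have
$k\geq m^{1/2-c}$. Given $(\tau,G)$, the array has exactly the distribution
described above for $D_G$. It remains to compare the law of $(\tau,G)$ with its law
in the ideal experiment, which chooses a uniform $k$-set $G$ and then samples from
$D_G$.

The two laws agree conditional on any value $|S|\geq N$. In both, $S$ is a uniform
set of that size, $G$ is a uniform $k$-subset of $S$, and the other types are
independent random types conditioned to differ from $q$. The size $|S|$ has law
$\Bin(m,1/2)$ in the simulation and $k+\Bin(m-k,1/2)$ in the ideal experiment. The
first is a mixture of shifts of $\Bin(m-k,1/2)$ by $0,\ldots,k$. A unit shift
changes a unimodal law, in total variation, by its largest point mass, which here
is $O(1/\sqrt m)$. The two laws are thus within $O(k/\sqrt m)=o(1)$ of each other.
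Hence the planted graph is accepted with probability at least $2/3-o(1)$, and
$G(N,1/2)$ with probability at most $1/3+o(1)$.
\end{proof}

\section{On the analysis of the estimator}\label{est-appendix}

We use the following form of the matrix Bernstein inequality.

\begin{theorem}[Matrix Bernstein inequality, Theorem 1.6 of~\cite{tropp12}]
\label{bernstein}
Let $Z_i$ be finitely many independent $d\times d$ random matrices with mean zero
and $\|Z_i\|\leq b$. Suppose that $\|\sum_i\E Z_iZ_i^\top\|$ and
$\|\sum_i\E Z_i^\top Z_i\|$ are at most $s^2$. Then for all $t\geq0$,
\[
\Pr\Bigl[\Bigl\|\sum_iZ_i\Bigr\|\geq t\Bigr]
\leq2d\exp\Bigl(-\frac{t^2/2}{s^2+bt/3}\Bigr).
\]
\end{theorem}

The choice $t=\sqrt{2s^2\ell}+\frac23b\ell$ satisfies
$t^2\geq2\ell(s^2+bt/3)$. So for $d\leq m$, except with probability
$2me^{-\ell}$,
\begin{equation}\label{bern}
\Bigl\|\sum_iZ_i\Bigr\|\leq\sqrt{2s^2\ell}+\tfrac23b\ell.
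\end{equation}

Let $X$, $K$ and $I$ be as in Theorem~\ref{est-thm}. Write $\xi_i\in[0,1]^m$ for
the $i$th row of $X$, as a column vector, and put
$Q=\sum_{i=1}^m\E\,\xi_i\xi_i^\top$. We first show that the rows outside $I$
control these second moments.

\begin{proposition}[Half of the rows bound the second moments]\label{moments}
Except with probability $2me^{-\ell}$ over $I$ and the rows outside $I$, we have
$Q_I\preceq4\Gamma+25m\ell\,\Id$.
\end{proposition}
\begin{proof}
Put $\lambda=25m\ell$, $P=(Q+\lambda\Id)^{-1/2}$ and
$\bar\Gamma=\sum_{i\notin I}\xi_i\xi_i^\top$, so that $\Gamma=\bar\Gamma_I$. The
matrices $V_i=\mathbf 1[i\notin I]\,P\xi_i\xi_i^\top P$ are independent and
positive semidefinite, and have norm at most $b=m/\lambda=1/(25\ell)$. Also
$\sum_i\E V_i=PQP/2\preceq\Id/2$. Hence $Z_i=V_i-\E V_i$ satisfies
$\|Z_i\|\leq b$ and
\[
\sum_i\E Z_i^2\preceq\sum_i\E V_i^2\preceq b\sum_i\E V_i\preceq\frac b2\,\Id.
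\]
By~(\ref{bern}), except with probability $2me^{-\ell}$,
\[
\|P(\bar\Gamma-Q/2)P\|\leq\sqrt{b\ell}+\tfrac23b\ell
=\tfrac15+\tfrac2{75}<\tfrac14.
\]
In that event $\bar\Gamma\succeq Q/2-(Q+\lambda\Id)/4$, that is,
$Q\preceq4\bar\Gamma+\lambda\Id$. Now pass to the submatrices indexed by $I$.
\end{proof}

Next we record the properties of the matrices in Definition~\ref{est-def}. The
factor $2^{1-r}$ in the second property will cancel the factor $2^r$ in the
third, which is why every scale contributes about the same error. Here $e_i$
denotes a standard basis vector.

\begin{proposition}[Properties of the scales]\label{scales}
The matrices $U_r$ and $B_r$ are positive semidefinite, have norm at most $1$,
and commute with $\Gamma$. Moreover,
\begin{compactenum}
\item $\sum_rB_r=\Id$, and $\sum_r(U_rK_IB_r+B_rK_IU_r)=K_I$;
\item $\|U_re_i\|^2\leq2^{1-r}$ for every $i\in I$;
\item $B_r^{1/2}\Gamma B_r^{1/2}\preceq2^rm\,\Id$.
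\end{compactenum}
\end{proposition}
\begin{proof}
All of these matrices are functions of the positive semidefinite matrix $\Gamma$,
so inequalities between them can be checked one eigenvalue at a time. In
particular $\Id=C_0\succeq C_1\succeq\cdots\succeq C_L=0$, which gives the opening
claims. Both sums in the first part telescope, since
\[
U_rK_IB_r+B_rK_IU_r=C_{r-1}K_IC_{r-1}-C_rK_IC_r.
\]
The entries of $X$ lie in $[0,1]$, so $\Gamma_{ii}\leq m$ and
$\|\Gamma\|\leq\tr\Gamma\leq m^2$. The second part is clear for $r=1$. For
$r\geq2$ we have $U_r^2\preceq U_r\preceq C_{r-1}\preceq\Gamma/(2^{r-1}m)$, and we
compare the $i$th diagonal entries. For the third part, if $r<L$ then
\[
B_r\preceq\Id-C_r=2^rm(\Gamma+2^rm\,\Id)^{-1},
\]
so $B_r\Gamma\preceq2^rm\,\Id$. If $r=L$, then
$B_L\Gamma\preceq\Gamma\preceq m^2\,\Id\preceq2^Lm\,\Id$.
\end{proof}

We can now prove Theorem~\ref{est-thm}.
\medskip

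\begin{proof}
Condition on $I$ and on the rows outside $I$, and suppose that the conclusion of
Proposition~\ref{moments} holds. We may assume that $I$ is nonempty. The matrices
$\Gamma$, $U_r$ and $B_r$ are now fixed, while the rows in $I$ retain their
original distribution. Put $E=X_I-K_I$, and write $\nu_i$ for its $i$th row, as a
column vector. The $\nu_i$ are independent, have mean zero, and satisfy
$\|\nu_i\|^2\leq m$. A covariance matrix is dominated by the corresponding second
moment matrix, so
\begin{equation}\label{cov}
\sum_{i\in I}\E\,\nu_i\nu_i^\top\preceq Q_I\preceq4\Gamma+25m\ell\,\Id.
\end{equation}
Since $K_I$ is symmetric, the first part of Proposition~\ref{scales} gives
\[
\widehat K-K_I=F+F^\top,\qquad\text{where}\quad F=\sum_{r=1}^LU_rEB_r.
\]

Fix $r$, and put $Y_r=U_rEB_r^{1/2}$. Then $Y_r=\sum_{i\in I}Z_i$, where the
matrices $Z_i=(U_re_i)(B_r^{1/2}\nu_i)^\top$ are independent and have mean zero.
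By Proposition~\ref{scales} and~(\ref{cov}),
\begin{align*}
\|Z_i\|^2&\leq2^{1-r}m,\\
\sum_i\E Z_iZ_i^\top&\preceq m\sum_iU_re_ie_i^\top U_r=mU_r^2\preceq m\,\Id,\\
\sum_i\E Z_i^\top Z_i&\preceq2^{1-r}B_r^{1/2}(4\Gamma+25m\ell\,\Id)B_r^{1/2}
\preceq(8m+50\cdot2^{-r}m\ell)\,\Id.
\end{align*}
Apply~(\ref{bern}) with $b^2=2^{1-r}m$ and $s^2=8m+50\cdot2^{-r}m\ell$. Except
with probability $2me^{-\ell}$,
\[
\|Y_r\|^2\leq4s^2\ell+\tfrac89b^2\ell^2\leq32m\ell+202\cdot2^{-r}m\ell^2.
\]
Suppose that this holds for every $r$. Since $L\leq\log_2m+1\leq\ell$, summing
gives $\sum_r\|Y_r\|^2\leq234m\ell^2$. For a unit vector $u$, the Cauchy--Schwarz
inequality and $\sum_rB_r=\Id$ now yield
\[
\|Fu\|\leq\sum_r\|Y_r\|\,\|B_r^{1/2}u\|
\leq\Bigl(\sum_r\|Y_r\|^2\Bigr)^{1/2}\Bigl(\sum_ru^\top B_ru\Bigr)^{1/2}
\leq16\,\ell\sqrt m.
\]
Therefore $\|\widehat K-K_I\|\leq2\|F\|\leq\Delta$. We have excluded $L+1\leq m$
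events, each of probability at most $2me^{-\ell}$. Their total probability is at
most $2m^2e^{-\ell}=\delta/2$.
\end{proof}

\end{document}
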